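# On the information in a kernel matrix for high-dimensional clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a kernel matrix reveals about a mixture of $k$ Gaussians when $m=\alpha p$ points are observed in dimension $p$. Vankadara and Ghoshdastidar proved that kernel k-means with the exponential kernel succeeds above a signal-to-noise ratio of about $\rho_0=2\sqrt{k\log k/\alpha}$. They expected the information-theoretic threshold to be the same for any non-trivial kernel. We show that this expectation has a phase transition at $m=p$. For $\alpha>1$, every non-constant analytic dot-product kernel has large-$k$ threshold $\rho_0$. For $\alpha<1$, only injective kernels do, and the loss can be polynomial in the dimension. We find the exact threshold for a wide class of such kernels, and kernel k-means attains it after an entrywise transformation. For the quadratic kernel and $\alpha<1/2$, it is $(8pk\log k/\alpha)^{1/4}$. For a cosine kernel we determine it for all $\alpha\neq1$: it drops from order $p^{1/4}$ to $\rho_0$ as $\alpha$ crosses $1$.

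## 1 Introduction

A kernel method sees the data only through the kernel matrix. It can therefore fail for two reasons: the algorithm uses the matrix poorly, or the matrix no longer contains the clusters. Lower bounds for the raw data cannot detect the second reason.

For raw data from a high-dimensional Gaussian mixture, the picture is well developed. Lesieur et al. (2016) predicted that, for large $k$, clustering becomes possible when the signal-to-noise ratio $\rho$ exceeds
$$\rho_0=2\sqrt{k\log k/\alpha}.$$
Banks et al. (2018) proved this up to a factor $\sqrt2$, and Miolane (2017) proved the underlying formula for the mutual information. Even et al. (2024) gave non-asymptotic bounds.

Work on kernels has focused on particular algorithms. Couillet and Benaych-Georges (2016) and Liao et al. (2021) analysed spectral methods. Vankadara and Ghoshdastidar (2019) showed that kernel k-means with $\exp(\langle x,y\rangle/p)$ matches the upper bound of Banks et al. They frame the problem as clustering from the kernel matrix alone, and expect a non-trivial kernel to leave the information-theoretic thresholds unchanged. Their kernel is an invertible function of the inner product. The question is what happens for kernels that are not, such as $\langle x,y\rangle^2$.

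The closest result we know is that of Mergny et al. (2024). They determine the limits of estimating a low-rank matrix observed through a non-linear channel with *independent* noise. The entries of a kernel matrix are dependent, and a Gaussian Gram matrix is close in total variation to a matrix with independent entries only when $p\gg m^3$ (Bubeck et al., 2016). Our **main contributions** are the following.

**(1)** We prove **lower bounds for all estimators based on the kernel matrix** that grow polynomially with $p$. For large $k$, kernel k-means **matches them with the exact constant**.

**(2)** We show that **the expectation above holds for all analytic dot-product kernels if $\alpha>1$, and fails for all non-injective ones if $\alpha<1$**. In particular, the prediction from independent noise can be exact for $\alpha<1$ and wrong by a power of $p$ for $\alpha>1$.

The table gives the resulting thresholds for three kernels. The constant $\lambda_2>0$ is defined in Section 2.

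| Kernel | $\alpha<1/2$ | $1/2\le\alpha<1$ | $\alpha>1$ |
|---|---|---|---|
| $\exp(\langle x,y\rangle/p)$ | $\rho_0$ | $\rho_0$ | $\rho_0$ |
| $\langle x,y\rangle^2$ | $\big(\frac{8pk\log k}{\alpha}\big)^{1/4}$ | above $\rho_0$ by at least a constant factor | $\rho_0$ |
| $\cos(20\langle x,y\rangle/\sqrt p)$ | $\big(\frac{8pk\log k}{\lambda_2^2\alpha}\big)^{1/4}$ | $\big(\frac{8pk\log k}{\lambda_2^2\alpha}\big)^{1/4}$ | $\rho_0$ |

## 2 Background and Setting

**Notation:** The symbols $o(\cdot)$ and $O(\cdot)$, and the phrase "with high probability" (w.h.p.), refer to $p\to\infty$ with $k$ fixed. We write $o_k(1)$ for a quantity with $\lim_{k\to\infty}\limsup_{p\to\infty}|\cdot|=0$. Constants $C$ depend on neither $p$ nor $k$, and inequalities are asserted for $p$ large enough given $k$.

The standard normal law is $\gamma$, and $\xi\sim\gamma$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$, and $h_0,h_1,\dots$ are the orthonormal Hermite polynomials.

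**Setting:** We use the model of Banks et al. (2018). Let $m=\alpha p+O(1)$ be a multiple of $k$, and put $n=m/k$. Draw $k$ independent vectors from $\mathcal N(0,\frac{k}{k-1}I_p)$ and subtract their average, obtaining $\mu_1,\dots,\mu_k$. All partitions $\sigma:[m]\to[k]$ are balanced, and the true partition $\sigma_*$ is uniformly random. The rows of the data matrix $X$ are
$$x_i=\nu_{\sigma_*(i)}+z_i,\qquad \nu_s=\sqrt{\rho/p}\,\mu_s,\qquad z_i\sim\mathcal N(0,I_p)\text{ independent}.$$

The overlap matrix has entries $\beta_{st}=|\sigma^{-1}(s)\cap\sigma_*^{-1}(t)|/n$. The error is $\mathrm{err}(\sigma,\sigma_*)=1-\max_\pi\operatorname{tr}(\pi\beta)/k$, where $\pi$ runs over permutation matrices. Random guessing has error $1-1/k$, and *partial recovery* means doing better. Let $E_\sigma$ be the set of unordered pairs that $\sigma$ places in a common cluster, and put $N=mn/2$, so that $|E_\sigma|=(1-1/n)N$.

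**Choice of kernel function:** We observe
$$K_{ij}=f(g_{ij}),\qquad g_{ij}=\langle x_i,x_j\rangle/\sqrt p,\qquad i,j\in[m].$$
Here $f$ is any Borel function that is not almost everywhere constant. The scaling, as in Liao et al. (2021), makes the off-diagonal $g_{ij}$ approximately standard normal.

Let $\Pi u=\mathbb E[u(\xi)\mid f(\xi)]$, viewed as a function of $\xi$, and define
$$\lambda_l=\|\Pi h_l\|,\qquad d=\min\{l\ge1:\lambda_l>0\},\qquad \rho_f=\sqrt p\left(\frac{4\,d!\,k\log k}{\lambda_d^2\,\alpha p}\right)^{1/(2d)}.$$
The integer $d$ is the *generative exponent* of Damian et al. (2024). We call $f$ *injective* if it is injective outside a null set. This is equivalent to $\lambda_1=1$, and then $\rho_f=\rho_0$. Both $t^2$ and $\cos(20t)$ have $d=2$, and $\lambda_2=1$ for $t^2$.

**Thresholds:** Let $e_f(\rho)$ be the smallest expected error of an estimator based on $K$. We call $\bar\rho$ the *threshold* of $f$ if $e_f(c\bar\rho)=o_k(1)$ for every fixed $c>1$ and for no fixed $c<1$. We call $f$ *lossless* if its threshold is $\rho_0$.

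**Kernel k-means:** Given an entrywise transformation $T$, kernel k-means maximises $\sum_{ij\in E_\sigma}T(K_{ij})$ over partitions $\sigma$.

## 3 Our Results

We address two questions. What is the threshold of a given kernel, and which kernels are lossless?

### 3.1 Optimality of kernel k-means

**Theorem 1 (Upper bound).** *Let $\alpha>0$, $c>1$ and $\rho=c\rho_f$. There is a bounded $T$, depending only on $f$ and $c$, for which kernel k-means has error $o_k(1)$ w.h.p.*

**Theorem 2 (Matching lower bound).** *Let $d\ge2$, and suppose that one of the following holds:*

1. *$\alpha<1/3$;*
2. *$\alpha<1/2$ and $f$ is even;*
3. *$\alpha<1$ and $f$ has a period of at most $\pi/10$.*

*Then:*

*(a) For every $c<1$, $e_f(c\rho_f)\ge1-c^{2d}-o_k(1)$. Hence $\rho_f$ is the threshold of $f$.*

*(b) For every fixed $k\ge2$ and $\rho=o(p^{(d-1)/(2d)})$, $e_f(\rho)\to1-1/k$. Thus even partial recovery is impossible.*

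**Overview of the analysis:** We reveal the kernel matrix one row at a time and give the observer all earlier points. Each row is then a set of generalised linear measurements of one unknown point. We bound its information with the second moment method that Mondelli and Montanari (2019) used for phase retrieval, and the constant $1/2$ is their weak recovery threshold. The dependence between entries contributes at most $Cm$ to the relative entropy, which is small compared with the entropy $m\log k$ of the partition.

### 3.2 Lossless kernels

**Theorem 3 (More samples than dimensions).** *If $\alpha>1$, every non-constant real-analytic $f$ is lossless.*

**Theorem 4 (Fewer samples than dimensions).** *If $\alpha<1$ and $f$ is not injective, there is $\eta=\eta(f,\alpha)<1$ such that, for every $c>0$,*
$$e_f(c\rho_0)\ge\tfrac12(1-\eta c^2)-o_k(1).$$
*Consequently, for $\alpha<1$, a kernel is lossless if and only if it is injective.*

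**Overview of the analysis:** For $m>p$ the Gram matrix is singular, and this constraint selects the correct preimages of the kernel entries, up to one sign per point. For $m<p$ the Gram matrix has a density, so its entries can move within the level sets of $f$. From these moves we build a statistic that is large under the true partition but, in the absence of clusters, is concentrated *conditionally on every kernel matrix*. The concentration argument follows Chatterjee (2007).

**Remark 1:** Theorems 2(a) and 4 rule out vanishing error. Only Theorem 2(b) rules out partial recovery.

**Remark 2:** For $f(t)=t^2$, the first step of Theorem 3 restores the signs of a low-rank matrix. Gillis et al. (2026) study the complexity of that task, including generic instances.

## 4 Proofs

We start with two lemmas. Lemmas not proved in this section are proved in Appendix B.

**Lemma 1 (Fano's inequality).** *For any fixed $\hat\sigma$ and uniform $\sigma$, $\mathbb E\,k^{m(1-\mathrm{err}(\hat\sigma,\sigma))}\le e^m$. Suppose that, uniformly in $\sigma$, the law of the observations given $\sigma_*=\sigma$ is within $o(1)$ in total variation of a law $\tilde P_\sigma$. If $\mathrm{KL}(\tilde P_\sigma\|\mathbf Q)\le\kappa\, m\log k$ for a common law $\mathbf Q$, then every estimator has expected error at least $1-\kappa-o_k(1)$.*

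Let $\ell_{b,\tau}$ be the density of $\mathcal N(b,\tau)$ with respect to $\gamma$, and set
$$u_l^{b,\tau}=\frac{\Pi\big[\ell_{b,\tau}\,h_l((\cdot-b)/\sqrt\tau)\big]}{\sqrt{\Pi\ell_{b,\tau}}}.$$

**Lemma 2 (One entry).** *For $(b,\tau)$ near $(0,1)$:*

*(a) $\big\|\Pi\ell_{b,\tau}-1-b^d\,\Pi h_d/\sqrt{d!}\big\|_{L^4(\gamma)}\le C(|b|^{d+1}+|\tau-1|)$.*

*(b) $\|u_l^{b,\tau}\|\le\|u_0^{b,\tau}\|=1$, and $u_l^{b,\tau}\to\Pi h_l$ as $(b,\tau)\to(0,1)$. Replacing $f$ by a function of $f$ does not increase $\|u_l^{b,\tau}\|$.*

*(c) $u_1^{b,\tau}=2\sqrt\tau\,\partial_bu_0^{b,\tau}$ and $\|u_1^{b,\tau}\|\le C(|b|^{d-1}+|\tau-1|)$.*

**The raw data:** Given $\sigma_*=\sigma$, the columns of $X$ are independent $\mathcal N(0,\Sigma_\sigma)$, where
$$\Sigma_\sigma=I+\Lambda M_\sigma,\qquad (M_\sigma)_{ij}=\frac{\mathbf 1\{\sigma(i)=\sigma(j)\}-1/k}{n},\qquad \Lambda=\frac{m\rho}{p(k-1)}.$$
The matrix $M_\sigma$ is a projection of rank $k-1$. With $G=XX^\top/p$, the likelihood ratio against $\rho=0$ is given by
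$$\log L_\sigma=\frac{p\Lambda}{2(1+\Lambda)}\operatorname{tr}(M_\sigma G)-\frac{p(k-1)}2\log(1+\Lambda).\tag{1}$$
Here $p\operatorname{tr}(M_\sigma G)/(1+\Lambda)\sim\chi^2_{p(k-1)}$. So at $\rho=c\rho_0$,
$$\mathbb E\log L_\sigma\le \tfrac14p(k-1)\Lambda^2=(c^2+o_k(1))\,m\log k,\qquad \operatorname{Var}\log L_\sigma=O(p).\tag{2}$$
Lemma 1 gives the standard bound, valid for every $f$:
$$e_f(c\rho_0)\ge1-c^2-o_k(1).\tag{3}$$

**Conditioning on the means:** In Sections 4.1 and 4.2 we condition on $\sigma_*$ and on the means, which w.h.p. satisfy
$$\langle\nu_s,\nu_t\rangle=\rho\big(A_{st}+O(p^{-1/2}\log p)\big),\qquad A_{ss}=1,\quad A_{st}=-\tfrac1{k-1}\ \ (s\ne t).\tag{4}$$
Write $x_i=v_i+w_i$, where $v_i$ is the projection on the span of the $\mu_s$. Then $v_i-\nu_{\sigma_*(i)}$ and $w_i$ are independent standard Gaussians in dimensions $k-1$ and $p-k+1$. W.h.p., $\|v_i-\nu_{\sigma_*(i)}\|\le\log p$ for all $i$.

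### 4.1 Proof of Theorem 1

We prove a version with unknown signs, which Theorem 3 also needs. Theorem 1 follows by taking $\psi=T\circ f$ to be a centred and normalised truncation of $\Pi h_d$ at a high enough level.

**Proposition 1 (Signed k-means).** *Let $\rho=c\rho_f$. Let $\psi$ be a bounded function of $f$ with $\langle\psi,1\rangle=0$, $\|\psi\|=1$ and $\vartheta:=c^d\langle\psi,h_d\rangle/\lambda_d>1$. For $\varepsilon\in\{\pm1\}^m$, put*
$$\mathcal F(\sigma,\varepsilon)=\sum_{ij\in E_\sigma}\varepsilon_i\varepsilon_j\psi(g_{ij}).$$
*W.h.p., every $(\sigma,\varepsilon)$ with $\mathcal F(\sigma,\varepsilon)\ge\mathcal F(\sigma_*,\mathbf 1)$ has $\mathrm{err}(\sigma,\sigma_*)=o_k(1)$.*

*Proof.* Put $\Delta=\sqrt{4k\log k/m}$, so that $N\Delta^2=2m\log k$. Let $b_{ij}=\langle v_i,v_j\rangle/\sqrt p$ and $\tau_j=\|w_j\|^2/p$. For $j<i$, given all the $v$'s and $w_1,\dots,w_{i-1}$, we have $g_{ij}\sim\mathcal N(b_{ij},\tau_j)$. Write $\psi(g_{ij})=\bar\psi_{ij}+\xi_{ij}$, where $\bar\psi_{ij}$ is the conditional mean.

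**Counting partitions.** Let $L=\lceil\log k\rceil$. Call a cell $\sigma^{-1}(s)\cap\sigma_*^{-1}(t)$ *heavy* if it has at least $n/L$ points. Let $H_\sigma$ be the set of pairs lying in a common heavy cell, and write $|H_\sigma|=a_\sigma N$. Then $|E_\sigma\cap E_{\sigma_*}|\le(a_\sigma+1/L)N$, and at least $a_\sigma m$ points lie in heavy cells.

Each true cluster contains at most $L$ heavy cells, so there are at most $(L+1)^m$ possible collections of heavy cells. To specify $\sigma$, it remains to label these cells and the other points. Hence:

- there are at most $(2L+2)^m=k^{o_k(1)m}$ pairs $(H_\sigma,\varepsilon)$;
- for each of the at most $m^2$ values of $a$, there are at most $k^{(1-a+o_k(1))m}$ pairs $(\sigma,\varepsilon)$ with $a_\sigma=a$.

**The mean.** By Lemma 2(a),
$$\big|\bar\psi_{ij}-\langle\psi,h_d\rangle b_{ij}^d/\sqrt{d!}\big|\le C(|b_{ij}|^{d+1}+|\tau_j-1|).$$
W.h.p., $\max|b_{ij}|^{d+1}=o(p^{-1/2})$ and $\sum_j|\tau_j-1|\le2m/\sqrt p$. These errors therefore sum to $o_k(1)N\Delta$ over any $E_\sigma$. Next, w.h.p. and uniformly in $(\sigma,\varepsilon)$,
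$$\sum_{ij\in E_\sigma}\varepsilon_i\varepsilon_j\langle v_i,v_j\rangle^d=\rho^d\Big(\sum_{ij\in E_\sigma}\varepsilon_i\varepsilon_jA_{\sigma_*(i)\sigma_*(j)}^d+o_k(1)N\Big).$$
For $d\ge2$ this holds term by term, by (4), since $\rho\gg\log^2p$. For $d=1$, a union bound over the at most $(2ek)^n$ signed sets $S$ of size $n$ gives
$$\Big\|\sum_{i\in S}\varepsilon_i(v_i-\nu_{\sigma_*(i)})\Big\|\le Cn\sqrt{\log k}=o_k(1)\,n\sqrt\rho,$$
and the claim follows by expanding $\|\sum_{i\in S}\varepsilon_iv_i\|^2$. Thus
$$\sum_{E_\sigma}\varepsilon_i\varepsilon_j\bar\psi_{ij}\le(\vartheta a_\sigma+o_k(1))N\Delta,\qquad \sum_{E_{\sigma_*}}\bar\psi_{ij}=(\vartheta+o_k(1))N\Delta.\tag{5}$$

**The noise.** Let $\mathcal R$ be the event that $\max_j|\tau_j-1|\le p^{-1/2}\log p$ and
$$(\langle w_j,w_l\rangle/p)_{j,l\in S}\preceq r\operatorname{diag}(\tau_j)_{j\in S}\quad\text{whenever }|S|\le n.$$
By Proposition A1 and $\binom mn\le(ek)^n$, this holds w.h.p. for some $r=1+o_k(1)$.

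Fix $E\subseteq E_\sigma$. Integrate out $w_m,w_{m-1},\dots$ in turn, each time keeping only the constraints of $\mathcal R$ on the earlier vectors. The $\xi_{ij}$ are bounded and conditionally centred, with variance $1+o(1)$. Proposition A2 therefore gives
$$\mathbb E\Big[\mathbf 1_{\mathcal R}\exp\Big(t\sum_E\varepsilon_i\varepsilon_j\xi_{ij}\Big)\Big]\le\exp\big((r+o(1))t^2|E|/2\big),\qquad|t|\le\Delta.$$
Taking $t=\pm\delta\Delta$ with $0<\delta\le1$, we obtain
$$\mathbb P\Big(\mathcal R,\ \Big|\sum_E\varepsilon_i\varepsilon_j\xi_{ij}\Big|\ge xN\Delta\Big)\le2k^{-m[2\delta x-(r+o(1))\delta^2|E|/N]}.$$
Apply this to $E=H_\sigma$ with $\delta^2=\log(2L+2)/\log k$ and $x=2\delta$. Apply it also to $E=E_\sigma\setminus H_\sigma$ with $\delta=1$ and $x=1-a_\sigma+o_k(1)$. By the two counts above, w.h.p.,
$$\Big|\sum_{E_\sigma}\varepsilon_i\varepsilon_j\xi_{ij}\Big|\le(1-a_\sigma+o_k(1))N\Delta\quad\text{for all }(\sigma,\varepsilon).\tag{6}$$

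**Conclusion.** By (5) and (6), the inequality $\mathcal F(\sigma,\varepsilon)\ge\mathcal F(\sigma_*,\mathbf 1)$ forces $(\vartheta-1)(1-a_\sigma)\le o_k(1)$. Since $\beta$ is a convex combination of permutation matrices,
$$\max_\pi\operatorname{tr}(\pi\beta)\ge\|\beta\|_F^2\ge2|H_\sigma|/n^2=a_\sigma k.$$
Hence the error is at most $1-a_\sigma$. ∎

### 4.2 Proof of Theorem 2

**Overview of the technical steps:** We bound the Hermite spectrum of one entry and deduce a second moment bound for one row. Summing over rows gives (a), and comparing two labels for one row gives (b). Throughout, $\rho\le\rho_f$.

**Lemma 3 (Hermite spectrum).** *Under the hypotheses of Theorem 2, there is $\kappa<1/(2\alpha)$ such that, for $(b,\tau)$ near $(0,1)$ and all $t\in[0,1)$,*
$$\sum_{l\ne1}\|u_l^{b,\tau}\|^2t^l\le(1-t^2)^{-\kappa}.$$

Consider a point $x=v+w$ with label $s$. Put $\tau=\|x\|^2/p$ and $\omega=(v,\tau)$. Given $\omega$, the direction of $w$ is uniform. Call $x$ and $\omega$ *typical* if $\|v-\nu_s\|\le\log p$ and $|\tau-1|\le p^{-1/2}\log p$. W.h.p., all $m$ points are typical.

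For a set $J$ of other points, the kernel entries between $x$ and $J$ are
$$y_j=f\big(b_j+\langle x,z_j\rangle/\sqrt p\big),\qquad b_j=\langle v,\nu_{\sigma_*(j)}\rangle/\sqrt p.$$
For typical $\omega$, (4) gives
$$b_j=\rho p^{-1/2}A_{s\sigma_*(j)}+o(p^{-1/(2d)}).\tag{7}$$
Let $P_\omega^z$ be the law of $y$ given $\omega$ and $z=(z_j)_{j\in J}$. Its average $Q_\omega=\mathbb E_zP_\omega^z$ is the product of the laws of $f(b_j+\sqrt\tau\,\xi)$.

**Lemma 4 (One row).** *Uniformly over typical $\omega$, $\mathbb E_z\mathrm{KL}(P^z_\omega\|Q_\omega)\le C$. If $\rho=o(p^{(d-1)/(2d)})$ and $|J|=m-1$, then $\mathbb E_z\|P_\omega^z-P_{\omega'}^z\|_1\to0$ uniformly over typical $\omega,\omega'$ with the same $\tau$ and arbitrary labels.*

*Proof.* Draw $x,x'$ independently given $\omega,\omega'$, and let $q$ be the cosine of their angle. Define
$$\Gamma(\omega,\omega')=\mathbb E\prod_{j\in J}\sum_{l\ge0}\langle u_l^{b_j,\tau},u_l^{b'_j,\tau}\rangle\, q^l.\tag{8}$$
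We first dominate the integrand. Since $2d-2\ge d$, Lemma 2(c) and (7) give
$$\sum_j\|u_1^{b_j,\tau}\|^2\le Cn(\rho/\sqrt p)^d+o(\sqrt p)\le C\sqrt p.$$
By Cauchy–Schwarz and Lemma 3, the product in (8) has modulus at most $e^{C\sqrt p|q|}(1-q^2)^{-\kappa m}$.

Let $\zeta$ be the cosine of the angle between $w$ and $w'$. Its density is at most $C\sqrt p\,(1-\zeta^2)^{(p-k-2)/2}$. Since $\|v\|^2/\|x\|^2=o(p^{-1/2})$, and likewise for $x'$, we have $q=\zeta+o(p^{-1/2})$ and $|q|\le p^{-1/2}+(1-p^{-1/2})|\zeta|$. The last inequality implies
$$1-q^2\ge(1-\zeta^2)(1-p^{-1}-2p^{-1/2}|\zeta|).$$
Change variables to $t=\sqrt p\,\zeta$. Because $\kappa\alpha<1/2$, the integrand times the density is at most $C\exp(C|t|-t^2/C)$. In particular, $\Gamma(\omega,\omega)\le C$.

Suppose now that $f$ takes finitely many values. Integrating over the independent $z_j$ with Mehler's formula gives
$$\Gamma(\omega,\omega')=\mathbb E_z\sum_y\frac{P_\omega^z(y)P_{\omega'}^z(y)}{\sqrt{Q_\omega(y)Q_{\omega'}(y)}}.$$
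Jensen's inequality yields $\mathbb E_z\mathrm{KL}(P_\omega^z\|Q_\omega)\le\log\Gamma(\omega,\omega)$. Writing $P=(P/\sqrt Q)\sqrt Q$, and using Cauchy–Schwarz and the subadditivity of squared Hellinger distance, we also get
$$\mathbb E_z\|P_\omega^z-P_{\omega'}^z\|_1\le\sqrt{\Gamma(\omega,\omega)+\Gamma(\omega',\omega')-2\Gamma(\omega,\omega')}+C\Big(\sum_j\|u_0^{b_j,\tau}-u_0^{b_j',\tau}\|^2\Big)^{1/2}.\tag{9}$$

For general $f$, apply both inequalities to finite-valued functions of $f$ whose $\sigma$-fields increase to that of $f$. The left sides and the $u_l$ converge by martingale convergence. By Lemma 2(b), the same function dominates (8) throughout. So both inequalities hold for $f$, which proves the first claim.

For the second claim, all $b_j,b_j'$ are $o(p^{-1/(2d)})$. Lemma 2 then gives
$$\|u_0^{b_j,\tau}-u_0^{b_j',\tau}\|^2=o(1/p),\qquad\|u_1^{b_j,\tau}\|^2=o(p^{-1/2}),\qquad\langle u_2^{b_j,\tau},u_2^{b_j',\tau}\rangle\to\lambda_2^2.$$
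For fixed $t$, each factor in (8) is therefore $1+\lambda_2^2t^2/p+o(1/p)$. By dominated convergence, all three values of $\Gamma$ in (9) tend to the finite limit $\mathbb Ee^{\alpha\lambda_2^2\xi^2}$. Both terms in (9) tend to zero. ∎

**Proof of part (a).** Give the observer all the norms $\|x_i\|$, which determine the diagonal of $K$. Let $\tilde P$ be the law of the observations conditioned on all points being typical. Under this conditioning the points remain independent, and their joint density is at most $1+o(1)$ times the original one.

Let $Q$ be the law of $f(\xi)$. Under the reference law $\mathbf Q$, all observations are independent: off-diagonal entries have law $Q$, and squared norms are non-central $\chi_p^2$ with parameter $\rho$. By (4), $\|\nu_s\|=\sqrt\rho+o(1)$. So each norm has relative entropy $o(1)$ before the conditioning and at most $C$ after it.

Apply the chain rule, revealing $\|x_i\|$ and then $(K_{ij})_{j<i}$. By convexity, conditioning further on $\omega_i$ and $(z_j)_{j<i}$ can only increase the contribution of row $i$. That contribution is thus at most $1+o(1)$ times the average over typical $\omega_i$ of
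$$\mathbb E_z\mathrm{KL}(P^z_{\omega_i}\|Q^{\otimes(i-1)})=\mathbb E_z\mathrm{KL}(P_{\omega_i}^z\|Q_{\omega_i})+\mathrm{KL}(Q_{\omega_i}\|Q^{\otimes(i-1)}).$$
The first term is at most $C$ by Lemma 4. For the second, use Lemma 2(a) and
$$(1+x)\log(1+x)\le x+x^2/2+|x|^3\qquad(x\ge-1).$$
For any fixed $\delta>0$, entry $j$ contributes at most
$$(1+\delta)\frac{\lambda_d^2\,b_j^{2d}}{2\,d!}+C_\delta(\tau-1)^2.$$
Sum over all pairs, using (7) and $\mathbb E(\tau-1)^2\le C/p$, and enlarge $C_\delta$. This gives
$$\mathrm{KL}(\tilde P\|\mathbf Q)\le(1+\delta+o_k(1))\,c^{2d}m\log k+C_\delta m.$$
By convexity the bound survives averaging over means satisfying (4). Apply Lemma 1 and let $\delta\to0$. ∎

**Proof of part (b).** Change the label of one point. Since $\|\nu_s\|=\sqrt\rho+o(1)$ for all $s$, its norms under the two labels can be coupled to agree w.h.p. By Lemma 4, the law of $K$ changes by $o(1)$ in total variation. The lemma is unaffected if cluster sizes change by one, so the same holds when two labels are swapped.

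Thus, for any estimator $\hat\sigma$, uniformly over $i\ne j$ and $l\ne j$,
$$\mathbb P\big(\hat\sigma(i)=\hat\sigma(j),\,\sigma_*(i)=\sigma_*(j)\big)=\mathbb P\big(\hat\sigma(i)=\hat\sigma(j),\,\sigma_*(l)=\sigma_*(j)\big)+o(1).$$
Averaging over $l$ turns the right side into $\mathbb P(\hat\sigma(i)=\hat\sigma(j))/k+o(1)$. Summing over $i,j$ and dividing by $n^2$ gives $\mathbb E\|\beta\|_F^2\to1$. Since $\|\beta\|_F^2-1=\sum_{s,t}(\beta_{st}-1/k)^2$, the expected error tends to $1-1/k$. ∎

### 4.3 Proof of Theorem 3

**Lemma 5 (Rigidity).** *Let $f$ be non-constant and real-analytic, and let $m>p\ge2$. For almost every $X\in\mathbb R^{m\times p}$, any $X'\in\mathbb R^{m\times p}$ with the same kernel matrix satisfies $g'_{ij}=\varepsilon_i\varepsilon_jg_{ij}$ for some $\varepsilon\in\{\pm1\}^m$.*

*Proof.* First let $m=p+1$. The preimage under $f$ of its set of critical values is countable, so we may assume that no $g_{ij}$ lies in it. Then $g'_{ij}=\phi_{ij}(g_{ij})$, where $\phi_{ij}=(f|_{J'})^{-1}\circ f|_J$. Here $J,J'$ are open intervals with rational endpoints, $f'\neq0$ on both, and $f(J)\subseteq f(J')$.

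There are countably many resulting entrywise maps $\Phi=(\phi_{ij})$, and each is a diffeomorphism between open boxes of symmetric matrices. Since $g'$ has rank at most $p$, we have $\det\Phi(g)=0$. On each connected component of its domain, the analytic function $X\mapsto\det\Phi(g(X))$ vanishes either on a null set or identically. Discard the null sets and consider the second case.

In that case $\Phi$ maps an open piece $\mathcal H$ of the hypersurface of positive semidefinite rank-$p$ matrices into $\{\det=0\}$. Symmetric matrices of corank at least two form a closed set of codimension three. Shrinking $\mathcal H$, we may therefore assume that $\Phi(g)$ has a one-dimensional null space, spanned by $u$. We may also assume that the null vector $v$ of $g$ has no zero coordinate.

The differential of $\Phi$ maps the tangent space $\{Z:v^\top Zv=0\}$ onto $\{Z:u^\top Zu=0\}$. Hence, for some $\lambda\ne0$,
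$$u_iu_j\,\phi_{ij}'(g_{ij})=\lambda v_iv_j\quad\text{for all }i,j.\tag{10}$$
It follows that $\phi'_{ij}(g_{ij})^2=\phi_{ii}'(g_{ii})\,\phi'_{jj}(g_{jj})$. For $i\ne j$, the triple $(g_{ii},g_{ij},g_{jj})$ fills an open subset of $\mathbb R^3$, because $p\ge2$. So every $\phi_{ij}'$ is constant.

By (10), $\Phi(g)=\pm D(g+B)D$ for a fixed invertible diagonal $D$ and a fixed symmetric $B$, and $Du$ is proportional to $v$. Now $\Phi(g)u=0$ gives $Bv=0$. Conjugating $g$ by small rotations shows that these vectors $v$ span $\mathbb R^m$, so $B=0$.

Consequently $f(\pm D_{ii}^2t)=f(t)$ on an interval, and hence on $\mathbb R$. If $D_{ii}^2\neq1$, iterating this identity gives $f\equiv f(0)$. Thus $D_{ii}=\pm1$. The overall sign is positive because $g'_{ii}\ge0$.

For $m>p+1$, apply this to every set of $p+1\ge3$ points. Each ratio $g'_{ij}/g_{ij}$ is a sign, and the product of these signs around every triangle is $1$. The claim follows. ∎

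By Lemma 5, $K$ almost surely determines $g$ up to conjugation by a diagonal sign matrix. For odd $\psi$, this conjugation does not change $\max_\varepsilon\mathcal F(\sigma,\varepsilon)$. The partitions maximising this quantity are therefore determined by $K$.

Apply Proposition 1 to the linear kernel, with $\psi$ a normalised symmetric truncation of the identity. It gives $e_f(c\rho_0)=o_k(1)$ for all $c>1$. The converse is (3). ∎

### 4.4 Proof of Theorem 4

**Overview of the technical steps:** We smooth the Wishart density and define a statistic through moves that preserve $K$. We show that it is concentrated given $K$ when there are no clusters, and large under the true partition. This saves a constant fraction of the likelihood ratio (1).

Let $P_\sigma$ be the law of $G=XX^\top/p$ given $\sigma_*=\sigma$ at $\rho=c\rho_0$, and let $P_0$ be its law at $\rho=0$. We take $k$ large given $c$, so that $\Lambda$ is small. No constant below depends on $c$.

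**Smoothing.** On the positive definite cone, $P_0$ has density
$$Z^{-1}\exp\Big(-\frac p2\operatorname{tr}G+\frac{p-m-1}2\log\det G\Big).$$
Fix a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. Fix a smooth convex $V$ on $\mathbb R$ such that $V=-\log$ on $\mathcal I$ and $V''$ is compactly supported.

Define a measure $\pi_0$ on the symmetric matrices with $\max|G_{ij}|\le m$ by replacing $\log\det G$ with $-\operatorname{tr}V(G)$, keeping the same $Z$. Put $\pi_\sigma=L_\sigma\pi_0$. These measures agree with $P_0$ and $P_\sigma$ on matrices with spectrum in $\mathcal I$.

**Lemma 6 (Total mass).** *Both $\pi_0$ and $\pi_\sigma$ have mass $1+o(1)$.*

For a pair $e=ij$, write $g_e=\sqrt p\,G_{ij}$. For a fixed diagonal, $\pi_0$ is proportional to $e^{-U}\prod_e\gamma(dg_e)$, where
$$U=\frac{p-m-1}2\operatorname{tr}V(G)-\frac12\sum_eg_e^2,\qquad\partial_eU=\frac{p-m-1}{\sqrt p}V'(G)_{ij}-g_e.\tag{11}$$
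The map $G\mapsto V'(G)$ is Lipschitz in Frobenius norm. So the Hessian of $U$ in the variables $g_e$ has operator norm at most $C$.

Fix $\sigma$ and write $E=E_\sigma$. By (1), $\log L_\sigma$ is affine in each $g_e$ with $e\in E$, with slope
$$\theta=\frac{\rho}{(1+\Lambda)\sqrt p},\qquad\text{so that}\quad\theta^2N=(2c^2+o_k(1))\,m\log k.$$

**The statistic.** Let $\gamma_x$ be the conditional law of $\xi$ given $f(\xi)=f(x)$. The measure $\gamma(dx)\gamma_x(dy)$ is symmetric, and it is not concentrated on $\{x=y\}$ because $f$ is not injective. Choose $R$ so that
$$\varphi(x,y)=(x-y)\,\mathbf 1\{|x|,|y|\le R\}$$
is not almost surely zero. Let $G^{e,y}$ be $G$ with $g_e$ replaced by $y$, and let $B(z)=1/(1+e^z)$. For $t\in\{0,\theta\}$, define
$$B^t_{e,y}=B\big(U(G^{e,y})-U(G)+t(g_e-y)\big),\qquad S_t(G)=\sum_{e\in E}\int\varphi(g_e,y)\,B^t_{e,y}\,\gamma_{g_e}(dy).$$

**Lemma 7 (Total influence).** *For every $G$,*
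$$\sum_{e\in E}\int|\varphi(g_e,y)|\,|S_t(G)-S_t(G^{e,y})|\,\gamma_{g_e}(dy)\le CN.$$

**Conditional concentration.** Let $\pi=\pi_0$ if $t=0$, and $\pi=\pi_\sigma$ if $t=\theta$. Since $B(z)=e^{-z}B(-z)$, the measure $B^t_{e,y}\,\gamma_{g_e}(dy)\,\pi(dG)$ on $\{|g_e|,|y|\le R\}$ is invariant under the swap $(G,y)\mapsto(G^{e,y},g_e)$. This swap preserves $K$ and changes the sign of $\varphi$. So, for bounded $\Psi$,
$$\int S_t\Psi\,d\pi=\frac12\sum_{e\in E}\iint\varphi(g_e,y)B_{e,y}^t\big(\Psi(G)-\Psi(G^{e,y})\big)\gamma_{g_e}(dy)\,\pi(dG).$$
Taking $\Psi=S_\theta$ and using Lemmas 6 and 7 gives $\int S_\theta^2\,d\pi_\sigma\le CN$.

Next let $\mathcal A$ be any event determined by $K$, and put $M(\lambda)=\int_{\mathcal A}e^{\lambda S_0}d\pi_0$ for $\lambda\ge0$. Take $\Psi=\mathbf 1_{\mathcal A}e^{\lambda S_0}$. Use $|e^a-e^b|\le|a-b|(e^a+e^b)/2$, then the swap once more, and then Lemma 7. This gives $M'(\lambda)\le C\lambda NM(\lambda)$. Integrating and applying Markov's inequality, we obtain
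$$\pi_0(\mathcal A\cap\{S_0\ge x\})\le e^{-x^2/(CN)}\,\pi_0(\mathcal A),\qquad x\ge0.\tag{12}$$

**The statistic under the true partition.** We have $-B'(z)\ge e^{-|z|}/4$. When $\varphi(g_e,y)\neq0$, we also have $|U(G^{e,y})-U(G)|\le2R|\partial_eU|+C$. Therefore
$$S_0-S_\theta\ge\frac\theta C\sum_{e\in E}\chi(g_e)\,e^{-2R|\partial_eU|},\qquad\chi(x)=\int\varphi(x,y)^2\,\gamma_x(dy).\tag{13}$$
Choose $\delta>0$ with $\gamma(\chi\ge\delta)\ge3\delta$. Given the means, the $g_e$ for disjoint pairs are independent, and the law of each tends to $\gamma$ in total variation. By Chebyshev's inequality, w.h.p. at least $2\delta N$ pairs $e\in E$ have $\chi(g_e)\ge\delta$.

Since $V'$ is bounded, $\|V'(G)\|_F^2\le Cm$. By (11) and exchangeability, $\mathbb E(\partial_eU)^2\le C$ under $P_0$. Couple $G\sim P_\sigma$ to $G_0\sim P_0$ through $G=\Sigma_\sigma^{1/2}G_0\Sigma_\sigma^{1/2}$. The difference $G-G_0$ has rank at most $2k$ and, w.h.p., bounded operator norm. So the two gradients differ by $O(\sqrt p)=o(\sqrt N)$ in Euclidean norm.

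By Markov's inequality, with $P_\sigma$-probability at least $2/3$, at most $\delta N$ pairs in $E$ have $|\partial_eU|>C$. Moreover, $|S_\theta|=o(\theta N)$ w.h.p., because $\theta^2N\to\infty$. Together with (13) and (2), this shows that the event
$$\mathcal G_\sigma=\big\{\operatorname{spec}G\subset\mathcal I,\quad S_0\ge\theta N/C,\quad \log L_\sigma\le(c^2+o_k(1))\,m\log k\big\}$$
has $P_\sigma$-probability at least $1/2$.

**Conclusion.** By (12), there is $\eta\in(0,1)$, depending only on $f$ and $\alpha$, such that
$$P_\sigma(\mathcal A\cap\mathcal G_\sigma)\le k^{(\eta c^2+o_k(1))m}\,\pi_0(\mathcal A)$$
for every event $\mathcal A$ determined by $K$. We may assume $\eta c^2<1$. Fix $a\in(\eta c^2,1)$ and an estimator $\hat\sigma$, and take $\mathcal A_\sigma=\{\mathrm{err}(\hat\sigma,\sigma)\le1-a\}$.

By Lemmas 1 and 6, the average of $\pi_0(\mathcal A_\sigma)$ over $\sigma$ is at most $2e^mk^{-am}$. For large $k$, the average of $P_\sigma(\mathcal A_\sigma\cap\mathcal G_\sigma)$ therefore tends to zero. So the error exceeds $1-a$ with probability at least $1/2-o(1)$. Letting $a\downarrow\eta c^2$ proves the bound. Injective kernels are lossless by Theorem 1 and (3). ∎

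## 5 Discussion

When $\alpha<1$, accurate clustering at the raw-data threshold is possible for injective dot-product kernels and for no others. Under the conditions of Theorem 2, the loss is a power of $p$, and no algorithm improves the leading constant achieved by transformed kernel k-means. When $\alpha>1$, the rank constraint on the Gram matrix removes the loss for all analytic kernels.

Some cases remain open. For the quadratic kernel and $1/2\le\alpha<1$, we prove only a constant-factor loss, although we conjecture that the threshold remains $\rho_f$. We do not treat $\alpha=1$. Finally, the estimator in Theorem 3 uses exact kernel entries and exhaustive search, and we do not know how much precision or computation it needs.

## References

- Banks, J., Moore, C., Vershynin, R., Verzelen, N., Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.
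- Bubeck, S., Ding, J., Eldan, R., Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49.
- Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138.
- Chen, W.-K., Dafnis, N., Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
- Couillet, R., Benaych-Georges, F. (2016). Kernel spectral clustering of large dimensional data. *Electron. J. Stat.* 10.
- Damian, A., Pillaud-Vivien, L., Lee, J., Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Even, B., Giraud, C., Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
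- Gillis, N., Saha, S., Sicilia, S., Vandaele, A. (2026). On the complexity of low-rank matrix signing and entrywise power matrix factorization. arXiv:2607.04875.
- Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C., Zdeborová, L. (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. *Allerton*.
- Liao, Z., Couillet, R., Mahoney, M. (2021). Sparse quantized spectral clustering. *ICLR*.
- Mergny, P., Ko, J., Krzakala, F., Zdeborová, L. (2024). Fundamental limits of non-linear low-rank matrix estimation. arXiv:2403.04234.
- Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
- Mondelli, M., Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
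- Vankadara, L. C., Ghoshdastidar, D. (2019). On the optimality of kernels for high-dimensional clustering. arXiv:1912.00458.

## A Useful results

**Proposition A1 (Davidson and Szarek, 2001).** *For an $a\times b$ standard Gaussian matrix with $a\le b$, all singular values lie in $[\sqrt b-\sqrt a-t,\ \sqrt b+\sqrt a+t]$ with probability at least $1-2e^{-t^2/2}$.*

**Proposition A2 (Chen, Dafnis and Paouris, 2015, Theorem 1).** *Let $Y$ be a centred Gaussian vector with covariance $\Sigma\preceq r\operatorname{diag}(\Sigma)$. For non-negative measurable $\phi_j$, we have $\mathbb E\prod_j\phi_j(Y_j)\le\prod_j(\mathbb E\,\phi_j(Y_j)^r)^{1/r}$.*

**Proposition A3 (Prékopa, 1973).** *Marginals of log-concave functions are log-concave.*

**Mehler's formula.** If $\xi,\xi'$ are jointly Gaussian standard normals with correlation $q$, then $\mathbb E\,\phi(\xi)\psi(\xi')=\sum_lq^l\langle\phi,h_l\rangle\langle\psi,h_l\rangle$ for all $\phi,\psi\in L^2(\gamma)$.

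## B Proofs of lemmas

**Proof of Lemma 1.** For independent uniform labels and a fixed relabelling, the expectation of $k^{\#\text{agreements}}$ is at most $2^m$. There are $k!$ relabellings, and independent labels are balanced with probability at least $(m+1)^{-k}$. The first claim follows from $k!\,(m+1)^k2^m\le e^m$.

Now compare the joint law of $\sigma$ and the observations under $\tilde P_\sigma$ with the product of the uniform law and $\mathbf Q$. The variational formula for relative entropy gives $\tilde{\mathbb E}[(1-\mathrm{err})\,m\log k]\le\kappa\, m\log k+m$. ∎

**Proof of Lemma 2.** Near $(0,1)$, the map $(b,\tau)\mapsto\ell_{b,\tau}$ is smooth into $L^4(\gamma)$, and $\partial_b^l\ell_{b,1}|_{b=0}=\sqrt{l!}\,h_l$. The operator $\Pi$ is a contraction of $L^4(\gamma)$ that annihilates $h_1,\dots,h_{d-1}$. Taylor's formula gives (a), and also
$$\|\Pi\partial_b\ell_{b,\tau}\|_{L^4(\gamma)}\le C(|b|^{d-1}+|\tau-1|).$$
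By Jensen's inequality, $(\Pi\ell_{b,\tau})^{-1/2}$ is bounded in $L^8(\gamma)$. Since $u_1^{b,\tau}=\sqrt\tau\,\Pi\partial_b\ell_{b,\tau}/\sqrt{\Pi\ell_{b,\tau}}$, Hölder's inequality gives (c). The same bounds give the convergence in (b). The rest of (b) follows from
$$\|u_l^{b,\tau}\|^2=\mathbb E\big[\mathbb E[h_l(\xi)\mid f(b+\sqrt\tau\,\xi)]^2\big].\qquad∎$$

**Proof of Lemma 3.** *Case 1.* The sum is at most $1+t^2/(1-t)=(1+t^3)/(1-t^2)$. We may take $\kappa=3/2$, because
$$1-(1+t^3)^2(1-t^2)=t^2\big[(1-t)^2(1-t^2)+t^6\big]\ge0.$$

*Case 2.* Choose $\delta>0$ with $\kappa=1+2\delta<1/(2\alpha)$, and choose $L$ with $\delta\sum_{j\le L}1/j\ge1$. Since $\Pi h_l=0$ for odd $l$, near $(0,1)$ we have $\|u_l^{b,\tau}\|^2\le\delta$ for all odd $l<2L$. The sum is then at most $(1+\delta t^3+t^{2L+1})/(1-t^2)$. Its numerator is at most
$$1+2\delta\sum_{j\ge1}t^{2j}/j\le(1-t^2)^{-2\delta}.$$

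*Case 3.* Here $f(x)$ is a function of $ax\bmod2\pi$ for some $a\ge20$. By Lemma 2(b), it suffices to treat this finer observation. Put $\Omega=a^2\tau\ge380$.

The variable $a(b+\sqrt\tau\,\xi)\bmod2\pi$ has density at least $1-2\sum_{r\ge1}e^{-r^2\Omega/2}\ge0.99$ relative to the uniform law. Also $|\mathbb E\,h_l(\xi)e^{is\xi}|^2=e^{-s^2}s^{2l}/l!$. Parseval's identity gives
$$\sum_{l\ge2}\|u_l^{b,\tau}\|^2t^l\le2.04\sum_{r\ge1}e^{-r^2\Omega}\big(e^{r^2\Omega t}-1-r^2\Omega t\big).$$
For $t\le1/2$, this is at most $1.02\,t^2\sum_{r\ge1}r^4\Omega^2e^{-r^2\Omega/2}\le t^2/2$. For $t\ge1/2$, it is at most
$$1.02\sqrt{\frac{\pi}{\Omega(1-t)}}\le\frac{0.093}{\sqrt{1-t}}\le\frac{1-\sqrt3/2}{\sqrt{2(1-t)}}.$$
Each bound is at most $(1-t^2)^{-1/2}-1$ on its range, so we may take $\kappa=1/2$. ∎

**Proof of Lemma 6.** Let $\pi$ be either measure, and write $\mathcal I=[a-r,a+r]$. The density of $\pi$ is log-concave, since $\operatorname{tr}V(G)$ is convex and $\log L_\sigma$ is affine. By Proposition A3, the function $F(t)=\log\pi(\|G-aI\|_{\rm op}\le t)$ is concave.

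For $t\le r$, $F$ can be computed under $P_0$ or $P_\sigma$. Since $\Lambda$ is small, Proposition A1 gives a constant $r'<r$ with $-e^{-p/C}\le F(r')\le F(r)\le0$. By concavity, $F(m^2+a)\le Cm^2e^{-p/C}$. Finally, $F(m^2+a)\ge F(r')$ is the logarithm of the total mass. ∎

**Proof of Lemma 7.** Moving $g_e$ changes the term of $S_t$ indexed by $e$ by at most $C$. For the other terms, draw $y_e,y_e'\sim\gamma_{g_e}$ independently for all $e\in E$. Put $s_e=-\varphi(g_e,y_e)$ and $s'_e=-\varphi(g_e,y'_e)$; both are bounded by $2R$.

For $e\ne e'$, let $D_{ee'}$ be the mixed second difference of $U$ when $g_e$ moves by $s_e$ and $g_{e'}$ moves by $s'_{e'}$. By Taylor's formula for $B$, moving $g_e$ by $s_e$ changes the integrand of term $e'$, evaluated at $y'_{e'}$, by $a'_{e'}D_{ee'}$ plus an error of at most $CD_{ee'}^2$. Here $|a'_{e'}|\le C$, and $a'_{e'}$ does not depend on $e$. It therefore suffices to prove, for all coefficients with $|a_e|,|a'_e|\le1$, that
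$$\Big|\sum_{e\ne e'}a_ea'_{e'}D_{ee'}\Big|\le CN\qquad\text{and}\qquad\sum_{e\neq e'}D_{ee'}^2\le CN.\tag{14}$$

Let $Z_e$ be the symmetric matrix with ones in the two positions of $e$ and zeros elsewhere. Write $V''$ as a Fourier integral, and differentiate $e^{isG}$ by Duhamel's formula. This expresses each mixed derivative $\partial_e^j\partial_{e'}^lU$ of order $r=j+l\ge3$ as an integral of traces
$$\operatorname{tr}(W_1Y_1\cdots W_rY_r).$$
The $W_i$ are unitary, and the $Y_i$ consist of $j$ copies of $Z_e$ and $l$ copies of $Z_{e'}$. The integrating measure has total variation at most $Cp^{1-r/2}$. Neither this measure nor the $W_i$ depend on $e,e'$.

Each trace has modulus at most $2$. Its cyclic word passes from $e$ to $e'$ and back, so its modulus is also at most $\|Z_eWZ_{e'}\|_F\|Z_{e'}W'Z_e\|_F$ for two of the unitaries $W,W'$. Every point lies in at most $n$ pairs of $E$, so
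$$\sum_{e,e'\in E}\|Z_eWZ_{e'}\|_F^2\le n^2m.$$
By Cauchy–Schwarz, the moduli of the traces sum to at most $n^2m$.

Expand $D_{ee'}$ in derivatives of orders $2\le r\le5$, with remainder at most $Cp^{-2}$. Powers of $s_e$ and $s'_{e'}$ can be absorbed into the coefficients. We check (14) for each part, using $n^2\le N\le p^2$.

- The remainder contributes at most $CN^2p^{-2}\le CN$.
- For $r=2$, both bounds follow from the operator norm bound on the Hessian.
- For $r=4,5$, the moduli sum to at most $Cp^{-1}n^2m\le CN$, which gives both bounds.
- For $r=3$, the squares sum to at most $Cp^{-1}n^2m\le CN$.

It remains to bound the signed sum for $r=3$. By symmetry, take $j=2$ and $l=1$. Adding the terms with $e=e'$ costs at most $CN/\sqrt p$. The sum of the traces is then $\operatorname{tr}(WYW'Y')$, where
$$Y=\sum_{e\in E}a_eZ_eW''Z_e,\qquad Y'=\sum_{e\in E}a_e'Z_e,$$
and $W,W',W''$ are unitary. The diagonal entries of $Y$ have modulus at most $n$, and its at most $mn$ other non-zero entries have modulus at most $1$. Thus $\|Y\|_F^2\le2mn^2$ and $\|Y'\|_F^2\le2N$. The contribution is at most $Cp^{-1/2}n\sqrt{mN}\le CN$, which completes the proof of (14). ∎
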